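# A Short Proof of the High-Precision Bound for Semi-Discrete Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Raghvendra, Shirzadian, and Yao showed that a planar semi-discrete transport plan with additive error $\varepsilon$ can be found in $O(n^3(\Phi+n\log n)\log\frac{\Delta}{\varepsilon})$ time. Here $n$ is the number of target points, $\Delta$ is the diameter of the input, and $\Phi$ is the time needed to find the mass of a triangle. We give a short proof of their theorem, which also removes the factor $\log n$. The algorithm generates a sequence of weighted Voronoi diagrams by a rank-one update rule, averages them with coefficients given by a linear recurrence, and corrects the marginals. It is a variant of the ellipsoid method with accuracy certificates, and we analyze it from scratch using a telescoping sum and a determinant.

## 1 Introduction

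Optimal transport (OT) compares two probability distributions by the least cost of moving one onto the other. In the semi-discrete problem, the source $\mu$ has a density on a compact set $A\subset\mathbb R^2$, and the target $\nu$ is supported on a set $B\subset\mathbb R^2$ of $n$ points.

Call $\tau\colon A\times B\to\mathbb R_{\ge0}$ an *assignment* if $\sum_b\tau(a,b)=\mu(a)$ for all $a\in A$. Its *load vector* and *cost* are
$$m_\tau(b)=\int_A\tau(a,b)\,da,\qquad \mathcal C(\tau)=\sum_{b\in B}\int_A\|a-b\|^2\,\tau(a,b)\,da .$$
An assignment with $m_\tau=\nu$ is a *complete transport plan*. Let $\tau^*$ be a cheapest one. A complete transport plan $\tau$ is an *$\varepsilon$-close $W_2$-OT plan* if $\mathcal C(\tau)\le\mathcal C(\tau^*)+\varepsilon$.

An optimal plan is induced by a weighted Voronoi diagram of $B$ [6]. Numerical methods search for its weights, with guarantees that depend on the regularity of $\mu$ [10, 12]. Agarwal *et al.* [2] used cost scaling to obtain a running time polynomial in $n$ and $\log\frac1\varepsilon$ without such assumptions. They later obtained the bound quoted in the abstract [1, Theorem 1.1]. That proof maintains a residual graph on a changing arrangement of expanded Voronoi cells. It requires a bound on the size of the arrangement, a carefully ordered search for augmenting paths, cycle elimination with dynamic trees, and a comparison between consecutive scales.

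**Our Contributions.** We prove their theorem, in slightly stronger form, without any of these ingredients.

**Theorem 1.1.** *Let $\mu$ and $\nu$ be as above, let $\Delta$ be the diameter of $A\cup B$, and assume that the $\mu$-mass of any triangle can be obtained in $\Phi$ time. For every $\varepsilon>0$, a deterministic algorithm computes an $\varepsilon$-close $W_2$-OT plan in $O\big(n^3(\Phi+n)\log\frac{\Delta^2}{\varepsilon}\big)$ worst-case time.*

The last factor is the same quantity as in [1]. The algorithm there halves a scale from $\Delta^2$ down to $\varepsilon/2$, and the number of scales is written $O(\log\frac\Delta\varepsilon)$. Indeed, $\log\frac{\Delta^2}{\varepsilon}\le2\log\frac\Delta\varepsilon$ for $\varepsilon\le1$. As in [1], we assume that $\Delta$ is known and count arithmetic operations on real numbers. Logarithms in running times are taken to be at least $1$.

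The framework we use comes from convex optimization. Our search is the ellipsoid method [16] in Shor's space-dilation form [15], with modified constants. Burrell and Todd [7] extracted multipliers from the ellipsoid method. Nemirovski, Onn, and Rothblum [11] obtained such *accuracy certificates* by passing backward through its iterations, and certificates for a dual problem are known to yield primal solutions [9, 11]. The closest analysis to ours is that of Rodomanov and Nesterov [14], who use a single backward pass and a trace–determinant bound on the sum of the coefficients. Mixing oracle answers is also the idea of the "ellipsoid against hope" method [13, 17]. Altschuler and Boix-Adserà [3] combined the ellipsoid method with weighted Voronoi diagrams to compute Wasserstein barycenters.

Applied directly, the bound of [11] gives $O(n^2\log\frac{n\Delta^2}{\varepsilon})$ iterations. This adds a term $n^3\Phi\log n$ that the theorem does not allow. What we contribute is an explicit recurrence for the coefficients and a short analysis in which $n$ disappears from the logarithm. No result about the ellipsoid method is assumed. Beyond elementary linear algebra, the proof of Theorem 1.1 uses only the standard construction of a planar weighted Voronoi diagram.

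## 2 Averaging Framework

This section reduces the problem to an inequality about vectors in $\mathbb R^n$. We identify functions on $B$ with such vectors, write $\|\cdot\|$ for the Euclidean norm, and set
$$R:=\Delta^2\sqrt n .$$

**Weighted Voronoi diagram.** Given weights $y\in\mathbb R^n$, send each $a\in A$ to the point $b\in B$ that minimizes $\|a-b\|^2-y(b)$, breaking ties by a fixed order on $B$. Denote this assignment by $\sigma_y$, and the set of points sent to $b$ by $\mathrm{Vor}_y(b)$. The *imbalance* of $y$ is
$$g(y):=m_{\sigma_y}-\nu .$$
It is a difference of two probability vectors, so $\|g(y)\|\le2$. The next lemma is the usual weak duality inequality (cf. [6]).

**Lemma 2.1.** *For all $y\in\mathbb R^n$, we have $\mathcal C(\sigma_y)\le\mathcal C(\tau^*)+\langle g(y),y\rangle$.*

*Proof.* For any assignment $\tau$,
$$\mathcal C(\tau)-\langle m_\tau,y\rangle=\int_A\sum_b\big(\|a-b\|^2-y(b)\big)\tau(a,b)\,da .$$
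The assignment $\sigma_y$ minimizes the integrand at every $a$. Hence $\mathcal C(\sigma_y)-\langle m_{\sigma_y},y\rangle\le\mathcal C(\tau^*)-\langle\nu,y\rangle$. $\square$

**Rounding.** We make an assignment complete by sharing its surplus among the underloaded points, as in Altschuler, Weed, and Rigollet [4]. Let $\sigma$ have load vector $m$, and put
$$w:=\sum_b(m(b)-\nu(b))_+=\sum_b(\nu(b)-m(b))_+=\tfrac12\|m-\nu\|_1 .$$
If $w=0$, the *rounding* of $\sigma$ is $\sigma$ itself. Otherwise, let $k_b=\min\{1,\nu(b)/m(b)\}$, with $k_b=1$ if $m(b)=0$, and let $q_b=(\nu(b)-m(b))_+/w$. The rounding is then
$$\tau(a,b):=k_b\,\sigma(a,b)+q_b\sum_{b'}(1-k_{b'})\,\sigma(a,b'). \tag{1}$$

**Lemma 2.2.** *The rounding $\tau$ of $\sigma$ is a complete transport plan, and $\mathcal C(\tau)\le\mathcal C(\sigma)+R\,\|m-\nu\|$.*

*Proof.* Assume $w>0$. Since $\sum_bq_b=1$, the function $\tau$ is an assignment. Since $\sum_{b'}(1-k_{b'})m(b')=w$, its load at $b$ is $\min\{m(b),\nu(b)\}+q_bw=\nu(b)$.

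The first term of (1) costs at most $\mathcal C(\sigma)$ in total. The second has total mass $w$, so it costs at most $\Delta^2w\le\frac12\Delta^2\sqrt n\,\|m-\nu\|$. $\square$

**Averaging.** Given weight vectors $y_t$ with imbalances $g_t=g(y_t)$, and coefficients $\lambda_t>0$, define
$$\Lambda:=\sum_t\lambda_t,\qquad G:=\sum_t\lambda_t\langle g_t,y_t\rangle+R\,\Big\|\sum_t\lambda_tg_t\Big\| .$$

**Lemma 2.3.** *The rounding $\tau$ of $\sigma=\frac1\Lambda\sum_t\lambda_t\sigma_{y_t}$ satisfies $\mathcal C(\tau)\le\mathcal C(\tau^*)+G/\Lambda$.*

*Proof.* Loads and costs are linear in the assignment. Thus $m_\sigma-\nu=\frac1\Lambda\sum_t\lambda_tg_t$, and Lemma 2.1 gives $\mathcal C(\sigma)\le\mathcal C(\tau^*)+\frac1\Lambda\sum_t\lambda_t\langle g_t,y_t\rangle$. Now apply Lemma 2.2. $\square$

It therefore suffices to find weights and coefficients with $G\le\varepsilon\Lambda$. No individual diagram needs to be nearly balanced, which is why the smoothness of $\mu$ plays no role.

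## 3 Algorithm

### 3.1 Overview

If $\varepsilon\ge\Delta^2$, the plan $\tau(a,b)=\mu(a)\nu(b)$ is $\varepsilon$-close. So assume $\varepsilon<\Delta^2$, and set
$$\beta:=\frac1{4n},\qquad \rho:=1+2\beta^2,\qquad T:=\beta^{-2}\Big\lceil\log_2\frac{4\Delta^2}{\varepsilon}\Big\rceil .$$
The algorithm has three steps.

1. *Weights:* Compute $y_0,\dots,y_{T-1}$ by the SEARCH procedure.
2. *Coefficients:* Compute $\lambda_{T-1},\dots,\lambda_0$ by the MIX procedure.
3. *Output:* Return the rounding of $\frac1\Lambda\sum_t\lambda_t\sigma_{y_t}$.

### 3.2 SEARCH Procedure

This procedure moves the weights against the imbalance. An $n\times n$ matrix $M_t$ damps the movement in directions that have already been explored.

Start with $y_0=0$ and $M_0=I$. For $t=0,\dots,T-1$, compute $g_t=g(y_t)$. If $g_t=0$, stop the algorithm and return $\sigma_{y_t}$, which is complete and, by Lemma 2.1, optimal. Otherwise let $\alpha_t=1/\|M_t^{-1}g_t\|$, define the unit vector $u_t=\alpha_tM_t^{-1}g_t$, and set
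$$M_{t+1}=M_t\,(I+\beta u_tu_t^\top),\qquad y_{t+1}=y_t-2\beta R\rho^t\,(M_{t+1}^{-1})^\top u_t. \tag{2}$$
Each step multiplies the determinant by $1+\beta$, so every $M_t$ is invertible.

### 3.3 MIX Procedure

This procedure maintains a vector $z_t\in\mathbb R^n$ and a number $r_t$, starting from $z_T=0$ and $r_T=1$. For $t=T-1,\dots,0$, let $p_t=\langle u_t,z_{t+1}\rangle$ and set
$$\lambda_t=\alpha_t\beta\,(2r_{t+1}-p_t),\qquad z_t=z_{t+1}+2\beta r_{t+1}u_t,\qquad r_t=\rho\,r_{t+1}+2\beta p_t. \tag{3}$$

**Invariants.** Write $s_t:=\sum_{i=t}^{T-1}\lambda_ig_i$. We will show that for $0\le t\le T$,

- **(I1)** $M_tz_t=s_t$, and
- **(I2)** $r_t\ge\sqrt{1+\|z_t\|^2}$.

## 4 Algorithm Analysis

We verify the invariants, use them to bound $G$ from above and $\Lambda$ from below, and then count operations.

**Proof of invariants (I1) and (I2).** Both hold for $t=T$. Suppose they hold for $t+1$. By (2), (3), and the identity $M_tu_t=\alpha_tg_t$,
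$$M_tz_t-M_{t+1}z_{t+1}=M_t\,(z_t-z_{t+1}-\beta p_tu_t)=\beta(2r_{t+1}-p_t)\,M_tu_t=\lambda_tg_t .$$
This gives (I1). Expanding $\|z_t\|^2$ and using (I2) for $t+1$,
$$1+\|z_t\|^2\ \le\ r_{t+1}^2+4\beta r_{t+1}p_t+4\beta^2r_{t+1}^2\ =\ 2r_{t+1}r_t-r_{t+1}^2\ \le\ r_t^2 .$$
The chain also shows that $2r_{t+1}r_t>0$. Hence $r_t>0$, and (I2) follows.

**Proof of Correctness.** Put $K:=e^{\beta^2T}$, so that $K\ge4\Delta^2/\varepsilon\ge4$. The next two lemmas show that $G$ grows at most like $K^2$, while $\Lambda$ grows at least like $K^3$.

**Lemma 4.1.** $G\le RK^2$.

*Proof.* We have $\lambda_tg_t=s_t-s_{t+1}$, $y_0=0$, and $s_T=0$. Summation by parts therefore gives
$$\sum_{t=0}^{T-1}\lambda_t\langle g_t,y_t\rangle=\sum_{t=0}^{T-1}\langle s_{t+1},\,y_{t+1}-y_t\rangle .$$
By (I1), (2), and (3), the term with index $t$ on the right equals
$$-2\beta R\rho^t\,\big\langle M_{t+1}z_{t+1},\,(M_{t+1}^{-1})^\top u_t\big\rangle=-2\beta R\rho^tp_t=R\,(\rho^{t+1}r_{t+1}-\rho^tr_t).$$
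The sum telescopes to $R(\rho^T-r_0)$. Since $M_0=I$, the invariants give $r_0\ge\|z_0\|=\|s_0\|$. Hence
$$G=R(\rho^T-r_0)+R\|s_0\|\le R\rho^T\le Re^{2\beta^2T}=RK^2. \qquad\square$$

**Lemma 4.2.** *Every $\lambda_t$ is positive, and $\Lambda\ge\frac14\sqrt n\,K^3$.*

*Proof.* By (I2), $p_t\le\|z_{t+1}\|\le r_{t+1}$ and $r_{t+1}\ge1$. So $\lambda_t\ge\alpha_t\beta>0$.

The matrix $M_{t+1}-M_t=\alpha_t\beta\,g_tu_t^\top$ thus has Frobenius norm at most $\lambda_t\|g_t\|\le2\lambda_t$. By the triangle inequality,
$$\|M_T\|_F\le\sqrt n+2\Lambda .$$
On the other hand, the AM–GM inequality for the squared singular values of $M_T$ gives
$$\|M_T\|_F\ge\sqrt n\,(\det M_T)^{1/n}=\sqrt n\,(1+\beta)^{4\beta T}\ge\sqrt n\,K^3 .$$
The last step uses $\ln(1+x)\ge\frac{x}{1+x}\ge\frac34x$ for $0\le x\le\frac13$. Therefore $\Lambda\ge\frac12\sqrt n\,(K^3-1)\ge\frac14\sqrt n\,K^3$. $\square$

By Lemmas 2.2, 2.3, 4.1, and 4.2, the output $\tau$ is a complete transport plan with
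$$\mathcal C(\tau)-\mathcal C(\tau^*)\le\frac G\Lambda\le\frac{\Delta^2\sqrt n\,K^2}{\frac14\sqrt n\,K^3}=\frac{4\Delta^2}{K}\le\varepsilon .$$

**Efficiency of the algorithm.** We use the following standard fact [5]. Under squared Euclidean distance, the weighted Voronoi diagram of $n$ points in the plane has convex polygonal cells with $O(n)$ edges in total, and it can be built in $O(n\log n)$ time.

To evaluate $g(y)$, clip the cells to a square of side $2\Delta$ centered at a point of $B$. This square contains $A$. Triangulate the clipped cells and query the resulting $O(n)$ triangles, whose boundaries have no mass. The evaluation takes $O(n\Phi+n\log n)$ time.

SEARCH stores only the inverse of its matrix, and updates it in $O(n^2)$ time by
$$M_{t+1}^{-1}=M_t^{-1}-\frac{\beta}{1+\beta\|u_t\|^2}\;u_t\,(u_t^\top M_t^{-1}).$$
So a step of SEARCH takes $O(n\Phi+n^2)$ time. A step of MIX takes $O(n)$ time. The load vector $\nu+s_0/\Lambda$ of the average, and from it the numbers $k_b$ and $q_b$, take $O(nT)$ time.

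It remains to write out the plan. By (1), a triangle in the cell of $b'$ in diagram $t$ sends to $b$ the fraction
$$\frac{\lambda_t}{\Lambda}\Big(k_{b'}\mathbf 1[b=b']+(1-k_{b'})\,q_b\Big)$$
of the mass at each of its points. (If $w=0$, take $k\equiv1$ and $q\equiv0$.) The plan is the sum of these contributions. Listing all $O(nT)$ triangles with their $n$ fractions takes $O(n^2T)$ time.

The total time is $O(T(n\Phi+n^2))=O\big(n^3(\Phi+n)\log\frac{\Delta^2}{\varepsilon}\big)$. This proves Theorem 1.1. $\square$

**Remark.** Square roots can be avoided. Take $\beta=\frac1{8n}$, with $\rho$ and $T$ defined from $\beta$ as before. Take $R=\Delta^2\lfloor\sqrt n\rfloor$, which suffices for Lemma 2.2 because of the factor $\frac12$ in its proof. Start from $\alpha_t=1/\|M_t^{-1}g_t\|_\infty$ and multiply it by $\frac34$ until $\|u_t\|^2\le1$. This takes $O(\log n)$ multiplications and leaves $\|u_t\|^2\ge\frac12$. The determinant estimate becomes $(\det M_T)^{1/n}\ge(1+\beta/2)^{8\beta T}\ge K^3$, and the rest of the analysis uses only $\|u_t\|\le1$.

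## 5 Applications to Other Costs and Dimensions

Apart from the bound $\Delta^2$ on costs, the geometry and the density of $\mu$ were used only to evaluate $g$ and to list triangles. The same proof, with assignments read as measures, gives the following.

**Corollary 5.1.** *Let $\mu$ be any probability measure on a space $A$, let $\nu$ be a distribution on an $n$-point set $B$, and let $c\colon A\times B\to[0,D]$ be a measurable cost. Define $\sigma_y$ using $c$, and suppose its load vector can be computed in $\Gamma$ time for every $y$. Then a complete transport plan within $\varepsilon$ of the optimal cost can be computed in $O(n^2(\Gamma+n^2)\log\frac D\varepsilon)$ time. The plan is represented by the vectors $y_t$ and the numbers $\lambda_t$, $k_b$, $q_b$.*

For example, consider squared Euclidean cost in a fixed dimension $d$, with a density whose mass in a simplex can be obtained in $\Phi$ time. The clipped diagram can be built and divided into $O(n^{\lceil d/2\rceil})$ simplices in $O(n\log n+n^{\lceil d/2\rceil})$ time [5, 8]. The running time is then $O\big((n^{\lceil d/2\rceil+2}\Phi+n^4)\log\frac{\Delta^2}{\varepsilon}\big)$. In [1], the factor in front of the logarithm is $n^{d+1}(\Phi+n\log n)$.

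## 6 Conclusion

We proved the main theorem of [1] by averaging $O(n^2\log\frac{\Delta^2}{\varepsilon})$ weighted Voronoi diagrams. The algorithm of [1] has a further property that is not part of that theorem: its plan is described on $O(n^2)$ disjoint regions and stays within slightly expanded cells of a single diagram. Our plan is a sum over overlapping triangles, and we do not claim this property. Can it be obtained by an equally short argument?
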